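# On the limit distribution of Stein's test of uniformity on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Stein statistic of Axmann, Ebner, and García-Portugués converges under uniformity to an explicit weighted series of chi-squared variables. An independent Gaussian function is summed over the observations. Given the observations, the normalized sum is exactly normal, and its variance is the statistic. Given the function, it is asymptotically normal, and its variance is the chi-squared series. The theorem therefore follows from the one-dimensional central limit theorem, with no truncation, tightness argument, or Karhunen–Loève expansion. The weights come from one Gaussian integral, valid in every dimension. We also recover the limits under fixed alternatives, without assuming a density, as well as the limits of the underlying random field and of the process indexed by the tuning parameter.

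## 1 Introduction

A Stein operator turns a characterization of a distribution into a goodness-of-fit test: it is applied to a family of test functions, and the test measures how far the resulting sample means are from zero. For the uniform probability measure $\nu$ on $\mathcal S^{p-1}=\{x\in\mathbb R^p:|x|=1\}$, $p\ge2$, the Laplace–Beltrami operator $\Delta$ serves this purpose.

Let $X,X_1,X_2,\dots$ be independent and identically distributed (iid) with law $\mathrm P$ on $\mathcal S^{p-1}$, and consider
$$\mathcal H_0:\mathrm P=\nu\quad\text{against}\quad\mathcal H_1:\mathrm P\ne\nu .$$
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2=L^2(\nu)$. For $\lambda>0$, Axmann, Ebner, and García-Portugués (2026), hereafter AEG, introduce the statistic
$$T_n(\lambda)=\|W_n\|^2,\qquad W_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\Psi(t,X_j),\qquad \Psi(t,x)=\Delta_x e^{\lambda t^\top x}.$$
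It belongs to the Sobolev class of Giné (1975). Their main result (AEG, Theorem 3.2) identifies its null limit as a chi-squared series with explicit weights. Their Theorems 3.1 and 3.3–3.5 treat the field $W_n$ and fixed alternatives.

Such null limits are usually proved in one of two ways. The first applies a central limit theorem in Hilbert space, as in AEG and Jupp (2005). The second truncates an orthogonal expansion, applies the multivariate central limit theorem, and controls the remainder uniformly in $n$. This is the classical argument for degenerate $U$-statistics (Serfling, 1980, Section 5.5.2), which Fernández and Rivera (2022) streamline for kernel tests. More recently, Edelmann and Richards (2026) treat a closely related exponential-kernel statistic through $U$-statistic theory.

Our proof instead conditions a single real random variable in two ways. It rests on two classical Gaussian identities. One is Hecke's identity, with its proof by the mean value property (Stein and Weiss, 1971, Theorem IV.3.4). The other writes $e^{-\|v\|^2/2}$ as a Gaussian average of characters. This is the Hubbard–Stratonovich transformation (Hubbard, 1959), also familiar from the Curie–Weiss model and from proofs of the Minlos–Sazonov theorem. The contribution here is the observation that, after this transformation, the chi-squared series appears directly as the variance in a scalar central limit theorem.

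Section 2 decomposes the statistic, and Section 3 states the limit theorems. Section 4 compares the argument with earlier ones, and Section 5 discusses its scope. All proofs are in Appendix A. They use no result of AEG.

## 2 Spherical harmonic decomposition

A spherical harmonic of degree $k$ is the restriction to $\mathcal S^{p-1}$ of a homogeneous harmonic polynomial of degree $k$. We use the following basic facts (Dai and Xu, 2013, Chapter 1 and Section 2.2).

- The harmonics of degree $k\geq1$ form a space of dimension $d_{k,p}=\binom{p+k-3}{p-2}+\binom{p+k-2}{p-2}$.
- A harmonic $Y$ of degree $k$ satisfies $\Delta Y=-k(k+p-2)Y$.
- Harmonics of different degrees are orthogonal, and the span of all harmonics is dense in $C(\mathcal S^{p-1})$.

Fix real orthonormal bases $\{Y_{r,k}:1\le r\le d_{k,p}\}$ of these spaces. Throughout, $\sum_{k,r}$ runs over $k\ge1$ and $1\le r\le d_{k,p}$. With $(u)_m=u(u+1)\cdots(u+m-1)$, put
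$$b_k(\lambda)=\sum_{j=0}^\infty\frac{(\lambda/2)^{k+2j}}{j!\,(p/2)_{k+j}},\qquad a_k=a_k(\lambda)=-k(k+p-2)\,b_k(\lambda).\tag{1}$$
The defining series of the modified Bessel function $\mathcal I$ gives
$$b_k(\lambda)=\Gamma(p/2)\,(2/\lambda)^{(p-2)/2}\,\mathcal I_{k+(p-2)/2}(\lambda).$$

The following lemma contains all the analysis on the sphere needed for the null limit. Formula (2) is classical, and we include a short proof of it.

**Lemma 2.1.** *Let $p\ge2$, $\lambda>0$, and $x\in\mathcal S^{p-1}$. Every spherical harmonic $Y$ of degree $k\ge0$ satisfies*
$$\int e^{\lambda t^\top x}\,Y(t)\,\mathrm d\nu(t)=b_k(\lambda)\,Y(x).\tag{2}$$
*Moreover,*
$$\Psi(\cdot,x)=\sum_{k,r}a_kY_{r,k}(x)\,Y_{r,k}\ \text{ in }L^2,\qquad B:=\sum_{k,r}|a_k|\,\|Y_{r,k}\|_\infty<\infty.\tag{3}$$

By (3) and Parseval's identity,
$$T_n(\lambda)=\sum_{k,r}a_k^2S_{n,r,k}^2,\qquad S_{n,r,k}=\frac1{\sqrt n}\sum_{j=1}^nY_{r,k}(X_j).\tag{4}$$

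**Remark 2.1.** Gegenbauer polynomials are needed only to express the results in the notation of AEG. For $k\ge1$ and $p>2$, let $C_k=C_k^{(p-2)/2}$ and $\gamma_{k,p}=(p-2)/(2k+p-2)$. For $p=2$, let $C_k(\cos\theta)=\cos k\theta$ and $\gamma_{k,2}=1/2$. The addition formula (Dai and Xu, 2013, Chapter 1) reads
$$C_k(s^\top t)=\gamma_{k,p}\sum_{r=1}^{d_{k,p}}Y_{r,k}(s)Y_{r,k}(t).\tag{5}$$
The coefficients of AEG are $m_{k,p}(\lambda)=b_k(\lambda)/\gamma_{k,p}$ and $c_{k,p}(\lambda)=a_k^2/\gamma_{k,p}$. Indeed, the Bessel form of $b_k$ gives $c_{k,2}(\lambda)=2k^4\mathcal I_k(\lambda)^2$ and, for $p>2$,
$$c_{k,p}(\lambda)=2^{p-3}\lambda^{2-p}(p-2)\Big(k+\tfrac{p-2}2\Big)\Big(\Gamma\big(\tfrac{p-2}2\big)\,k(k+p-2)\,\mathcal I_{k+(p-2)/2}(\lambda)\Big)^2 .$$
Thus (4) is their representation $T_n(\lambda)=n^{-1}\sum_{i,j=1}^n\sum_{k\ge1}c_{k,p}(\lambda)C_k(X_i^\top X_j)$.

## 3 Asymptotic results

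Throughout, $p\ge2$ and $\lambda>0$ are arbitrary, and limits are taken as $n\to\infty$.

### 3.1 Limit under $\mathcal H_0$

The main theorem is the following.

**Theorem 3.1** (AEG, Theorem 3.2)**.** *Under $\mathcal H_0$,*
$$T_n(\lambda)\xrightarrow{d}T_\infty(\lambda):=\sum_{k=1}^\infty a_k(\lambda)^2Z_k=\sum_{k=1}^\infty c_{k,p}(\lambda)\gamma_{k,p}Z_k,$$
*where the $Z_k\sim\chi^2_{d_{k,p}}$ are independent.*

### 3.2 Fixed alternatives

Now let $\mathrm P$ be arbitrary, and define
$$\beta_{r,k}=\mathbb E[Y_{r,k}(X)],\qquad z(t)=\mathbb E[\Psi(t,X)],\qquad K(s,t)=\operatorname{Cov}\big(\Psi(s,X),\Psi(t,X)\big).$$
AEG assume that $\mathrm P$ has a density in $L^2$, in which case the $\beta_{r,k}$ are its harmonic coefficients. We do not need this assumption.

**Theorem 3.2** (cf. AEG, Proposition 1.1 and Theorems 3.3 and 3.5)**.** *For every law $\mathrm P$,*
$$\frac{T_n(\lambda)}n\xrightarrow{a.s.}\tau:=\|z\|^2=\sum_{k,r}a_k^2\beta_{r,k}^2,$$
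*and $\tau=0$ if and only if $\mathrm P=\nu$. Furthermore, $\sqrt n\,(T_n(\lambda)/n-\tau)\xrightarrow{d}\mathcal N(0,\sigma^2)$, where*
$$\sigma^2=4\iint K(s,t)z(s)z(t)\,\mathrm d\nu(s)\,\mathrm d\nu(t)=4\,\mathbb E\bigg[\Big(\sum_{k,r}a_k^2\beta_{r,k}\big(Y_{r,k}(X)-\beta_{r,k}\big)\Big)^2\bigg].$$

### 3.3 Functional convergence

Neither of the preceding theorems requires convergence of the field $W_n$. That convergence follows from the same conditioning argument as Theorem 3.1.

**Theorem 3.3** (cf. AEG, Theorems 3.1 and 3.4)**.** *Let $\mathrm P$ be arbitrary, and let $(\eta_{r,k})$ be a centered Gaussian family with the covariances of $(Y_{r,k}(X))$. Then*
$$W_n-\sqrt n\,z\xrightarrow{d}\mathcal W:=\sum_{k,r}a_k\eta_{r,k}Y_{r,k}\quad\text{in }L^2,$$
*and $\mathcal W$ is a centered Gaussian element with covariance kernel $K$. With $M(u)=\mathbb E[e^{u^\top X}]$, we have $z(t)=\Delta_tM(\lambda t)$ and*
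$$K(s,t)+z(s)z(t)=\Delta_s\Delta_tM\big(\lambda(s+t)\big)=\sum_{k,\ell\ge1}\frac{a_ka_\ell}{\gamma_{k,p}\gamma_{\ell,p}}\,\mathbb E\big[C_k(s^\top X)C_\ell(t^\top X)\big].\tag{6}$$
*Under $\mathcal H_0$, $z=0$ and $K(s,t)=\sum_{k\ge1}c_{k,p}(\lambda)C_k(s^\top t)$.*

The coefficients $b_k(\lambda)$ increase with $\lambda$. This makes convergence in the tuning parameter a direct consequence.

**Proposition 3.1** (AEG, Proposition 3.1)**.** *Let $0<\lambda_0<\lambda_1<\infty$. Under $\mathcal H_0$, $T_n(\cdot)\xrightarrow{d}T_\infty(\cdot)$ in $C([\lambda_0,\lambda_1])$ with the supremum norm.*

## 4 Connections to other proofs

The complete proof of Theorem 3.1 consists of the first two proofs in Appendix A. The table compares its steps with those of AEG.

| Step | AEG | Present proof |
|---|---|---|
| Weights | Tabulated Gegenbauer–Bessel integral, with $p=2$ treated separately | Comparison of coefficients in one Gaussian integral |
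| Action of $\Delta$ | Termwise differentiation, using a uniform convergence theorem | Differentiation under an integral sign |
| Existence of the limit | Central limit theorem in Hilbert space | Central limit theorem on $\mathbb R$ and continuity of Laplace transforms |
| Form of the limit | Covariance kernel, Funk–Hecke diagonalization, Karhunen–Loève expansion | The variance in the preceding step |

The closest earlier argument known to us is that of Fernández and Rivera (2022, Theorem 1). It also starts from scalar normal limits and, once (4) is available, applies to $T_n(\lambda)$. It proves joint convergence of finitely many coordinates, lets their number grow in the limit variable, and uses a tail bound uniform in $n$ to exchange the two limits (Billingsley, 1999, Theorem 3.2). The proof below has no truncation level, so there is only one limit to take and no remainder to estimate.

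For Theorem 3.2, we follow AEG in using the expansion of the squared norm from Baringhaus, Ebner, and Henze (2017). The simplification there is modest: a second-moment bound disposes of the quadratic term, so scalar limit theorems suffice.

## 5 Discussion

The sphere enters the proof of Theorem 3.1 only through Lemma 2.1. The rest uses just that the $Y_{r,k}$ are centered and orthonormal and that $B<\infty$. The argument therefore applies unchanged to any statistic of the form (4) with these properties, on any sample space. It also explains why the limit law is a chi-squared series: the series is the null variance of a randomly chosen Gaussian test function.

## Appendix A. Proofs

We use the central limit theorem and the strong law of large numbers for bounded iid real variables. We also use the continuity theorem for Laplace transforms: random vectors $V_n$ in $[0,\infty)^m$ converge in distribution to a random vector $V$ in $[0,\infty)^m$ if $\mathbb E[e^{-\theta^\top V_n}]\to\mathbb E[e^{-\theta^\top V}]$ for all $\theta\in[0,\infty)^m$ (Kallenberg, 2002, Theorem 5.3). Theorem 3.1 needs only $m=1$. The law $\mathcal N(0,0)$ is the point mass at zero.

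*Proof of Lemma 2.1.* Regard $Y$ as a homogeneous harmonic polynomial, and let $G$ be standard normal in $\mathbb R^p$. Completing the square and then using the mean value property gives Hecke's identity,
$$\mathbb E\big[e^{sx^\top G}Y(G)\big]=e^{s^2/2}\,\mathbb E[Y(sx+G)]=s^ke^{s^2/2}\,Y(x),\qquad s\in\mathbb R.$$
The direction $G/|G|$ has law $\nu$ and is independent of $|G|$. Since $e^{|s||G|}|Y(G)|$ is integrable, the left side equals
$$\sum_{m=0}^\infty s^m\,\mathbb E\big[|G|^{k+m}\big]J_m,\qquad J_m=\frac1{m!}\int(t^\top x)^m\,Y(t)\,\mathrm d\nu(t).$$
Compare powers of $s$, using the chi-squared moments $\mathbb E[|G|^{2\ell}]=2^\ell(p/2)_\ell$. This gives
$$J_{k+2j}=\frac{Y(x)}{2^{k+2j}\,j!\,(p/2)_{k+j}},\qquad j\ge0,$$
and all other $J_m$ vanish. Summing $\lambda^mJ_m$ over $m$ proves (2).

Apply $\Delta_x$ to (2). The integrand is smooth and the sphere is compact, so $\langle\Psi(\cdot,x),Y\rangle=a_kY(x)$. As $a_0=0$, this is the expansion in (3).

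Finally, $2^kb_k(\lambda)\le b_k(2\lambda)$ by (1), and $b_k(2\lambda)\|Y_{r,k}\|_\infty\le e^{2\lambda}$ by (2) and the Cauchy–Schwarz inequality. Hence
$$B\le e^{2\lambda}\sum_{k\ge1}k(k+p-2)\,d_{k,p}\,2^{-k}<\infty.\qquad\square$$

*Proof of Theorem 3.1.* Let $N=(N_{r,k})$ be iid standard normal variables, independent of the sample, and set
$$g=\sum_{k,r}a_kN_{r,k}Y_{r,k}.\tag{7}$$
The sum of the supremum norms of the terms has expectation at most $B$, so the series almost surely converges uniformly. With $Z_k=\sum_rN_{r,k}^2$, orthonormality gives
$$\int g\,\mathrm d\nu=0,\qquad\int g^2\,\mathrm d\nu=\sum_{k,r}a_k^2N_{r,k}^2=T_\infty(\lambda).$$
Now consider
$$L_n=\frac1{\sqrt n}\sum_{j=1}^ng(X_j)=\sum_{k,r}a_kS_{n,r,k}N_{r,k}.$$
Given the sample, the second expression and (4) show that $L_n$ has law $\mathcal N(0,T_n(\lambda))$. Given $N$, the first expression is a normalized sum of bounded centered iid variables, so its law tends to $\mathcal N(0,T_\infty(\lambda))$. By bounded convergence, for every $s\in\mathbb R$,
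$$\mathbb E\big[e^{-s^2T_n(\lambda)/2}\big]=\mathbb E\big[e^{\mathrm isL_n}\big]=\mathbb E\Big[\mathbb E\big[e^{\mathrm isL_n}\mid N\big]\Big]\longrightarrow\mathbb E\big[e^{-s^2T_\infty(\lambda)/2}\big].$$
Thus the Laplace transforms converge, which proves the theorem. $\square$

*Proof of Theorem 3.2.* By (3) and Fubini's theorem, $z=\sum_{k,r}a_k\beta_{r,k}Y_{r,k}$ in $L^2$. This gives the series for $\tau$. Since $a_k\ne0$ for $k\ge1$, we have $\tau=0$ exactly when $\mathrm P$ and $\nu$ give the same integral to every spherical harmonic. By density, this means $\mathrm P=\nu$.

By the strong law, almost surely $S_{n,r,k}/\sqrt n\to\beta_{r,k}$ for all $r,k$. After division by $n$, the terms of (4) are bounded by $a_k^2\|Y_{r,k}\|_\infty^2$, and these bounds sum to at most $B^2$. Dominated convergence gives $T_n(\lambda)/n\to\tau$ almost surely.

Put $U_n=W_n-\sqrt n\,z$ and $h(x)=\langle\Psi(\cdot,x),z\rangle=\sum_{k,r}a_k^2\beta_{r,k}Y_{r,k}(x)$. The function $h$ is bounded, $\mathbb E[h(X)]=\tau$, and
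$$\sqrt n\Big(\frac{T_n(\lambda)}n-\tau\Big)=\frac2{\sqrt n}\sum_{j=1}^n\big(h(X_j)-\tau\big)+\frac{\|U_n\|^2}{\sqrt n}.$$
The last term tends to zero in probability, because $\mathbb E\|U_n\|^2=\sum_{k,r}a_k^2\operatorname{Var}(Y_{r,k}(X))\le B^2$. The first term converges in distribution to $\mathcal N(0,4\operatorname{Var}(h(X)))$. The two expressions for $h$ give the two formulas for $\sigma^2$. $\square$

*Proof of Theorem 3.3.* Let $\mathcal P$ be the linear span of the $Y_{r,k}$ with $k\ge1$, and let $H$ be its closure in $L^2$. Then $U_n=W_n-\sqrt n\,z$ lies in $H$. Since $\mathbb E\sum_{k,r}|a_k\eta_{r,k}|\le B$, the series $\mathcal W$ converges almost surely in $H$. For $f\in L^2$, the variable $\langle\mathcal W,f\rangle$ is centered normal and, by (3), has the same variance as $\langle\Psi(\cdot,X),f\rangle$. Hence $\mathcal W$ is centered Gaussian with covariance kernel $K$.

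Take $N$ and $g$ as in (7), independent of the sample and of $(\eta_{r,k})$. If $v\in H$ has absolutely summable coefficients, put
$$N(v)=\sum_{k,r}N_{r,k}\langle v,Y_{r,k}\rangle\sim\mathcal N(0,\|v\|^2).$$
For $f\in\mathcal P$ and $V\in\{U_n,\mathcal W\}$, conditioning $e^{\mathrm isN(V-f)}$ on $V$ and on $N$ gives
$$\mathbb E\big[e^{-s^2\|V-f\|^2/2}\big]=\mathbb E\Big[e^{-\mathrm isN(f)}\,\mathbb E\big[e^{\mathrm isN(V)}\mid N\big]\Big].$$
Given $N$, the law of $N(U_n)=n^{-1/2}\sum_j\big(g(X_j)-\int g\,\mathrm{dP}\big)$ tends to $\mathcal N(0,\operatorname{Var}_{\mathrm P}(g))$. This is also the conditional law of $N(\mathcal W)=\sum_{k,r}a_kN_{r,k}\eta_{r,k}$. By bounded convergence,
$$\mathbb E\big[e^{-\theta\|U_n-f\|^2}\big]\longrightarrow\mathbb E\big[e^{-\theta\|\mathcal W-f\|^2}\big],\qquad\theta\ge0,\ f\in\mathcal P.\tag{8}$$

Let $f_1,\dots,f_m\in\mathcal P$ and $\theta_1,\dots,\theta_m\ge0$ with $\theta=\sum_j\theta_j>0$. For $f=\theta^{-1}\sum_j\theta_jf_j$ and every $v\in H$,
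$$\sum_j\theta_j\|v-f_j\|^2=\theta\|v-f\|^2+\sum_j\theta_j\|f_j-f\|^2.$$
So (8) gives convergence of joint Laplace transforms, and $(\|U_n-f_j\|^2)_{j\le m}\xrightarrow{d}(\|\mathcal W-f_j\|^2)_{j\le m}$. In particular,
$$\liminf_n\mathbb P(U_n\in A)\ge\mathbb P(\mathcal W\in A)$$
whenever $A$ is a finite union of open balls with centers in $\mathcal P$. By separability, every open subset of $H$ is the union of an increasing sequence of such sets. The inequality therefore holds for all open $A$, and the portmanteau theorem (Billingsley, 1999, Theorem 2.1) gives $U_n\xrightarrow{d}\mathcal W$.

It remains to rewrite the kernel. By (5), $\sum_rY_{r,k}^2$ is constant, so it equals its integral $d_{k,p}$. By (3) and (5),
$$\Psi(t,x)=\sum_{k\ge1}\frac{a_k}{\gamma_{k,p}}\,C_k(t^\top x).$$
The $k$th term is bounded by $|a_k|d_{k,p}$, and $\sum_k|a_k|d_{k,p}\le B$. Hence the series converges absolutely and uniformly, and the identity holds everywhere by continuity. Multiplying two copies and taking expectations gives the series in (6).

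The identity also shows that $\Psi(t,x)=\Psi(x,t)=\Delta_te^{\lambda t^\top x}$. Differentiating under the expectation then gives the formulas involving $M$. Under $\mathcal H_0$, we have $z=0$, and symmetry, (3), and (5) yield
$$K(s,t)=\langle\Psi(\cdot,s),\Psi(\cdot,t)\rangle=\sum_{k,r}a_k^2Y_{r,k}(s)Y_{r,k}(t)=\sum_{k\ge1}c_{k,p}(\lambda)C_k(s^\top t).\qquad\square$$

*Proof of Proposition 3.1.* For $v\in L^2$ and $\lambda\in[\lambda_0,\lambda_1]$, define
$$\Phi(v)(\lambda)=\sum_{k,r}\Big(\frac{b_k(\lambda)}{b_k(\lambda_1)}\Big)^2\langle v,Y_{r,k}\rangle^2.$$
By (1), the ratios are continuous in $\lambda$ and lie in $[0,1]$. Thus $\Phi(v)\in C([\lambda_0,\lambda_1])$, and the Cauchy–Schwarz inequality gives $\|\Phi(v)-\Phi(w)\|_\infty\le\|v-w\|\,\|v+w\|$. So $\Phi$ is continuous.

Form $W_n$ and $\mathcal W$ with the parameter $\lambda_1$. By (4), $\Phi(W_n)=T_n(\cdot)$. Under $\mathcal H_0$, the $\eta_{r,k}$ are iid standard normal, so $\Phi(\mathcal W)$ has the law of $T_\infty(\cdot)$. Theorem 3.3 and the continuous mapping theorem complete the proof. $\square$
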